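\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[a4paper,top=20mm,bottom=20mm,width=170mm]{geometry}
\newtheorem{Proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\MJ}{\mathrm{MJ}}
\newcommand{\MR}{\mathrm{MR}}
\newcommand{\SR}{\mathrm{SR}}

\title{Strike two cards! Optimal monotone scoring\\ against one determined partisan judge in boxing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Boxing decides a bout by the majority of the judges' scorecards. Baumann and Singleton argue that deciding each round by majority would better restrain a partisan judge. We ask which rule is best in their model, with draws split evenly, among all monotone rules: those under which being awarded a round never hurts a boxer. With three judges, one of them a partisan determined enough to ignore backlash, the answer is the traditional rule. It minimises the probability of a wrong decision for every bout length and noise level, and the minimum is the error rate of a lone fair judge. If only wrong decisions in the partisan's favour are counted, then either the traditional rule or a coin toss is optimal. On this second measure, as the number of rounds grows, the traditional rule is asymptotically optimal at every fixed positive level of partisanship, provided judges misread at most 21\% of rounds. For odd panels of five or more with one partisan, a new rule is asymptotically optimal on the same measure, in the limit of long bouts and then accurate judges: each corner strikes out one card, and the remaining cards are aggregated round by round.
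\end{abstract}

\section{Introduction}

A boxing bout that goes the distance is decided by a handful of judges, any one of whom may want a particular result. The scoring rule therefore has to average out honest mistakes and also limit what a dishonest judge can do. Under the traditional \textit{majority judges rule}, each scorecard is added up and the boxer who is ahead on most cards wins. Under the \textit{majority rounds rule}, also called consensus scoring, each round goes to the boxer preferred by most judges and the boxer with most rounds wins. \citet{BS} compare the two in a model where a partisan judge weighs a stake in the result against the backlash from misscored rounds. They show, for three-round bouts, that a judge who has seen their favourite lose needs a larger stake to start cheating under majority rounds. Their simulations of longer bouts favour the same rule.

This paper asks what the best rule in that model is. We require only that a rule be \textit{monotone}, so that a boxer is never harmed when a judge switches a round to them. The class includes weighted scores, quotas, bonuses for unanimous rounds and lotteries. We call a wrong decision a \textit{robbery}, and a robbery in favour of the partisan's boxer a \textit{theft}. We call the partisan \textit{determined} if their stake is so large that backlash no longer restrains them.

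Our analysis rests on a simple procedure. After the final bell, each corner inspects the scorecards and strikes out one of them, and the bout is decided on the cards that remain. We show that every monotone rule can be replaced by such a \textit{strike rule} without increasing thefts by a determined partisan. With three judges, applying this replacement to the majority rounds rule gives back the majority judges rule.

We then solve the three-judge problem with a determined partisan exactly, for every number of rounds and every noise level. The majority judges rule minimises robberies among all monotone rules. It also minimises thefts whenever it does at least as well as a coin toss. For thefts, determination ceases to matter as bouts become long: the same limiting minimum applies at every fixed positive stake. In that limit, majority rounds lets the partisan choose the winner. Finally, with five or more judges, long bouts and small noise, both familiar rules are beaten on thefts by striking two cards and applying majority rounds to the rest. This hybrid attains the optimal leading constant as the noise vanishes.

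Discarding extreme reports is an old idea in social choice and robust statistics \citep{Moulin,Bassett,BL}. In particular, describing a rule through its values at extreme reports, by a max--min formula, is familiar from \citet{Moulin}. Those works concern reports on a line. Scorecards are only partially ordered, so there is generally no highest or lowest card, and a rule can exploit the pattern of agreement within rounds. Part of our task is to establish whether it should.

On the empirical side, \citet{Berthet} finds that the two familiar rules agree in 97.5\% of 4,129 mixed martial arts decisions, recommends consensus scoring, and traces it to a proposal by Ralph Levine. \citet{KOP} study in the field how trimming extreme votes affects favouritism.

The closest optimality result that we know is that of \citet{GK}. They prove that a truncated mean minimises worst-case regret under absolute loss against a limited share of adversarial experts, when each expert makes one report about one state. There is no choice between rounds and judges in that setting. \citet{Heilman} surveys the optimality of majority voting against an adversary who can alter a given number of individual votes, whereas our adversary controls a whole card. \citet{KNPW} elicit information from fully biased agents through non-monotone mechanisms. We exclude these because a sport could hardly penalise a boxer for being awarded a round.

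Section 2 sets out the model. Section 3 states and discusses the results, with sketches of the proofs. Complete proofs are in the Appendix.

\section{The Model}

We follow \citet{BS}, writing $+1$ for Blue and $-1$ for Red. The true results $\tau_1,\dots,\tau_N$ of the rounds are independent fair signs, with sum $T$. There is an odd number $J\ge3$ of judges. Judge $j$ privately sees $x_j\in\{-1,1\}^N$, each entry of which is independently wrong with probability $\alpha\in(0,\frac12)$. Put $\rho=1-2\alpha$. The judge then hands in a card $s_j\in\{-1,1\}^N$. The \textit{margin} of a card is the sum of its entries. The cards $\one$ and $-\one$ award every round to Blue and to Red, respectively.

We depart from the original model by splitting draws evenly. An official draw counts as half a win for each boxer, and if $T=0$ the deserving boxer is chosen by an independent fair coin. Let $W=1$ if Blue deserves to win and $W=0$ otherwise. Then $\E[W\mid\tau]=H(T)$, where $H(z)=(1+\sgn z)/2$ and $\sgn0=0$.

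A \textit{rule} $f(s_1,\dots,s_J)\in[0,1]$ gives the probability that Blue is declared the winner. It is \textit{monotone} if it is non-decreasing in each of the $NJ$ scores. Two examples are majority judges and majority rounds:
\[
\MJ(s)=\operatorname*{median}_j H\Big(\sum_t s_{t,j}\Big),\qquad
\MR(s)=H\Big(\sum_t \sgn\sum_j s_{t,j}\Big).
\]

Exactly one judge is partisan, and the others report their signals. The partisan's seat and favourite boxer are uniformly random, independent of each other and of everything else. With stake $S>0$, the partisan chooses a card $s$ to maximise the expectation of
\[
S\cdot 1\{\text{favourite wins}\}-\frac1N\#\{t:s_t\ne\tau_t\}.
\]
Each departure from the signal thus costs $\rho/N$ in expected backlash. Our results hold for any selection of best responses. Let $R_S(f)$ be the probability of a robbery, meaning that the undeserving boxer wins. Let $Q_S(f)$ be the probability of a theft, meaning that the undeserving boxer wins and is the partisan's favourite.

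A \textit{determined} partisan, denoted by $S=\infty$, hands in $\one$ or $-\one$ according to their favourite. For a given monotone rule, this describes the outcome at every sufficiently large finite stake. Such a judge maximises their favourite's chance of winning. Since all profiles of fair cards have positive probability, any card that does so is equivalent to the extreme one, even if it looks more plausible. We write $Q^*$ for the minimum of $Q_\infty(f)$ over monotone rules.

\section{Analysis, Results, and Discussion}

Let $c$ be a monotone rule for $J-2$ cards that treats the judges alike. In the \textit{strike rule} $F_c$, a coin decides which corner goes first, each corner removes one card to its own best advantage, and $c$ is applied to the rest:
\[
F_c(s)=\tfrac12\max_i\min_{j\ne i}c(s_{-ij})+\tfrac12\min_j\max_{i\ne j}c(s_{-ij}).
\]
This rule is monotone. For a profile $y$ of $J-1$ cards, put $\overline c(y)=\max_i c(y_{-i})$ and $\underline c(y)=\min_i c(y_{-i})$.

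\begin{Proposition}\label{p:strike}
Let $f$ be a monotone rule that treats the judges alike, and let $c(\cdot)=f(\one,-\one,\cdot)$. For every $y$,
\begin{equation}\label{e:sandwich}
f(-\one,y)\ \le\ F_c(-\one,y)=\underline c(y)\ \le\ \overline c(y)=F_c(\one,y)\ \le\ f(\one,y).
\end{equation}
Consequently $Q_\infty(F_c)\le Q_\infty(f)$. The minimum $Q^*$ over all monotone rules is attained by a strike rule.
\end{Proposition}

\begin{proof}[Sketch of Proof]
Replacing a fair card by $-\one$ can only hurt Blue, and replacing it by $\one$ can only help. Under $F_c$, either corner can strike the partisan's card. See Appendix~\ref{a:strike}.
\end{proof}

The strike rule therefore weakly narrows the range of results within one judge's reach, whatever the other cards say. If $f=\MR$, the two extreme cards cancel in every round, so $c$ is majority rounds on $J-2$ cards. We call the resulting $F_c$ the \textit{struck rounds rule}, $\SR$. With three judges only one card survives the strikes, and $\SR=\MJ$.

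Proposition~\ref{p:strike} does not say which $c$ is best. Nor does it settle robberies, because a partisan's influence is helpful when their favourite deserves to win. The next result deals with both points.

\begin{Proposition}\label{p:rob}
Let $J=3$, $N\ge1$ and $\alpha\in(0,\frac12)$. Let $e$ be the probability of a wrong decision when the bout is decided by the margin on one fair card. Every monotone rule satisfies
\[
R_\infty(f)\ \ge\ e\ =\ R_\infty(\MJ).
\]
The inequality is strict for $f=\MR$ when $N\ge3$. At finite stakes, $R_S(f)\ge e-\rho/(2S)$.
\end{Proposition}

\begin{proof}[Sketch of Proof]
Averaging reduces the problem to rules for which $c$ compares a card's margin with a quota. We bound the accuracy of every rule compatible with \eqref{e:sandwich} for a given quota. A reflection argument shows that the bound is largest at the central quota, where $\MJ$ attains it. See Appendix~\ref{a:rob}.
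\end{proof}

Under monotone scoring, then, a panel of three containing a determined partisan is worth at best one fair judge. Table~\ref{t:one} compares the two familiar rules at the bout length and noise level used by \citet{BS}. The entries are binomial probabilities. If Blue truly wins $b$ rounds, then under $\MJ$ Blue needs seven rounds on at least one of two independent cards, each giving Blue $\mathrm{Bin}(b,0.9)+\mathrm{Bin}(12-b,0.1)$ rounds. Under $\MR$, Blue is awarded $\mathrm{Bin}(b,0.99)+\mathrm{Bin}(12-b,0.19)$ rounds.

\begin{table}[ht]
\centering
\caption{Probability of an outright Blue win, with a determined partisan for Blue ($J=3$, $N=12$, $\alpha=0.1$)}\label{t:one}
\begin{tabular}{lccc}
\toprule
Rounds truly won by Blue & 4 & 5 & 6\\
\midrule
Majority judges & 5.2\% & 18.5\% & 49.7\%\\
Majority rounds & 17.6\% & 38.3\% & 69.4\%\\
\bottomrule
\end{tabular}
\end{table}

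A governing body may care most about the robberies that reward corruption. This creates a new trade-off. Moving the quota away from the centre makes each card less accurate, but it can also make the two fair cards agree more often, leaving the partisan fewer casting votes. It turns out that no intermediate quota improves on both extremes.

\begin{Proposition}\label{p:theft}
Let $J=3$. For every $N\ge1$ and $\alpha\in(0,\frac12)$,
\[
Q^*=\min\{Q_\infty(\MJ),\ \tfrac14\},
\]
where $\frac14$ is the theft probability of a coin toss. As $N\to\infty$,
\begin{equation}\label{e:limit}
Q_\infty(\MJ)\to\frac{2\arccos\rho+\arccos(\rho^2)}{4\pi},
\end{equation}
which is at most $\frac14$ if and only if $\alpha\le\alpha_0=(3-\sqrt3)/6\approx0.211$.
\end{Proposition}

\begin{proof}[Sketch of Proof]
The effect of raising the quota is a difference of two expectations. We write both as mixtures of majority votes over random samples of the rounds on one card. The mixing weights cross at most twice, which forces thefts first to rise and then to fall as the quota moves outwards. The minimum is therefore at an endpoint. See Appendix~\ref{a:theft}.
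\end{proof}

One might hope to do better against a partisan with a modest stake, by using a rule under which effective cheating attracts much backlash. In long bouts, no monotone rule gains anything on thefts in this way.

\begin{Proposition}\label{p:stake}
For each odd $J\ge3$ and $\alpha\in(0,\frac12)$ there is a constant $C$ such that, for all $N\ge2$, all $S>0$ and all monotone $f$,
\[
Q^*-C\Big(1+\frac1S\Big)\sqrt{\frac{\log N}{N}}\ \le\ Q_S(f)\ \le\ Q_\infty(f).
\]
Under $\MR$, for fixed $S>0$, the partisan's favourite wins with probability tending to one as $N\to\infty$. Hence $Q_S(\MR)\to\frac12$.
\end{Proposition}

\begin{proof}[Sketch of Proof]
Shading a small random share of rounds is cheap. Compare a profile in which one judge shades towards Blue with a profile in which a second judge shades towards Red, the remaining cards being the same. With high probability, the first dominates the second after the rounds are reordered. These profiles can then play the role of the extreme cards in Proposition~\ref{p:strike}. See Appendix~\ref{a:stake}.
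\end{proof}

With three judges and $\alpha\le\alpha_0$, the majority judges rule is thus asymptotically optimal for thefts at every fixed $S>0$. At $\alpha=0.1$ its limiting theft probability is 17.2\%. That of majority rounds is 50\%, the largest possible. The reason is that the true margin is typically of order $\sqrt N$, while backlash depends on the share of rounds misscored. Majority rounds allows cheap increments of influence to accumulate, and majority judges caps them at one card.

With a larger panel, several cards survive the strikes, and aggregating within rounds becomes valuable again.

\begin{Proposition}\label{p:five}
Fix $J=2k+1\ge5$ and $S\in(0,\infty]$. Let $\zeta_1,\dots,\zeta_{2k}$ be jointly normal, with mean zero, variance one and pairwise correlation $(k-1)/(2k-1)$. Put
\[
\Lambda_J=\sqrt{\frac2\pi\binom{2k-1}{k}}\ \E\max\{0,\zeta_1,\dots,\zeta_{2k}\}.
\]
The upper and lower limits as $N\to\infty$, both of $Q_S(\SR)$ and of the infimum of $Q_S(f)$ over monotone rules, are all
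\[
(1+o(1))\,\Lambda_J\,\alpha^{(J-1)/4}\qquad\text{as }\alpha\to0.
\]
The corresponding limits for $\MJ$ are at least a positive constant times $\alpha^{1/2}$.
\end{Proposition}

\begin{proof}[Sketch of Proof]
Thefts under a strike rule arise when some group of $J-2$ fair judges disagrees with the truth. To reduce this disagreement, a group would need to know whether its own tally is likely to be the highest or the lowest. For small $\alpha$, its cards contain almost no information about that. See Appendix~\ref{a:five}.
\end{proof}

For a panel of five, the long-bout theft probability is therefore $\frac12$ under majority rounds, at least of order $\sqrt\alpha$ under majority judges, and of the optimal order $\alpha$ under struck rounds.

These findings are consistent with the simulations of \citet{BS}, which concern moderate stakes and at most twelve rounds. The constant in Proposition~\ref{p:stake} is too large to be informative there, and we do not identify the best rule in that regime. Nor do we find the best $c$ for five judges at a fixed noise level. For actual bout lengths, Propositions~\ref{p:strike}--\ref{p:theft} show that the case for majority rounds on a three-judge panel depends on backlash restraining the partisan. When it does not, no monotone reform can reduce robberies below their level under the existing rule.

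\clearpage
\appendix
\numberwithin{equation}{section}
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Full proof of Proposition~\ref{p:strike}}\label{a:strike}

First let $c$ be any monotone rule for $J-2$ cards that treats the judges alike. Write $F^B$ for the max--min term in $F_c$ and $F^R$ for the min--max term, and let $i$ and $j$ be the respective optimal first strikes. If $i\ne j$, then $F^B\le c(s_{-ij})\le F^R$. If $i=j$, then $F^B$ and $F^R$ are the minimum and maximum of the same numbers. So $F^B\le F^R$ always.

At a profile $(s_1,y)$ the first mover can strike $s_1$, which gives
\[
\underline c(y)\le F^B\le F^R\le\overline c(y).
\]
If $s_1=\one$ and Blue strikes $y_i$, then monotonicity and symmetry of $c$ imply that Red can do no better than strike $\one$. Hence $F^B\ge\overline c(y)$, and $F_c(\one,y)=\overline c(y)$. In the same way, $F_c(-\one,y)=\underline c(y)$. When $c=f(\one,-\one,\cdot)$, we also have, for every $i$,
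\[
f(-\one,y)=f(y_i,-\one,y_{-i})\le c(y_{-i})\le f(\one,y_i,y_{-i})=f(\one,y).
\]
This proves \eqref{e:sandwich}.

From now on $y$ denotes the fair cards. For a rule that treats judges alike, put $u=f(\one,y)$ and $l=f(-\one,y)$. Averaging over the partisan's favourite gives
\begin{equation}\label{e:QR}
2Q_\infty(f)=\E[(1-W)u+W(1-l)],\qquad 2R_\infty(f)=1-\E[(2W-1)(u+l)].
\end{equation}
Thus $Q_\infty(F_c)\le Q_\infty(f)$. With $c_0=W$ and $c_i=c(y_{-i})$ for $1\le i\le J-1$, the first formula becomes, for any strike rule,
\begin{equation}\label{e:range}
2Q_\infty(F_c)=\E\Big[\max_{0\le i\le J-1}c_i-\min_{0\le i\le J-1}c_i\Big].
\end{equation}

Call a rule \textit{symmetric} if it is unchanged by permuting the judges, and by applying one permutation of the rounds to all cards. Both $Q_\infty$ and $R_\infty$ are affine in $f$ and invariant under these permutations. Averaging over them makes a monotone rule symmetric without changing either quantity. Moreover, $f=\int_0^1 1\{f>z\}\,dz$. It therefore suffices to minimise either quantity over the finitely many symmetric, monotone, $\{0,1\}$-valued rules. In particular, $Q^*$ is attained by a strike rule whose $c$ is symmetric and $\{0,1\}$-valued. \qed

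\section{Full proof of Proposition~\ref{p:rob}}\label{a:rob}

By Appendix~\ref{a:strike}, we may take $f$ symmetric and $\{0,1\}$-valued. Then $c=f(\one,-\one,\cdot)$ is the indicator that a card's margin exceeds a quota
\[
\theta\in\{-N-1,-N+1,\dots,N+1\}.
\]
No margin equals $\theta$. Let $X$ and $Y$ be the margins of the two fair cards, and put $\mu=\E[\sgn T\mid y]=\E[2W-1\mid y]$.

\paragraph{Step 1: $\mu$ has the sign of $X+Y$.}
Given $y$, the true results are independent. Rounds on which the cards disagree are fair signs. A round agreed for Blue and a round agreed for Red have a symmetric sum. After pairing off such rounds, $|X+Y|/2$ rounds remain, all biased towards the sign of $X+Y$. If these were fair signs, the expectation of $\sgn T$ would be zero. That expectation is strictly increasing in the mean of each round, which proves the claim.

\paragraph{Step 2: a bound for each quota.}
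By \eqref{e:sandwich}, $\overline c\le u+l\le1+\underline c$. With $\mu^\pm=\max\{\pm\mu,0\}$, it follows that
\begin{equation}\label{e:point}
\mu(u+l)\le\mu+\mu^+\underline c+\mu^-(1-\overline c).
\end{equation}
Put $\omega(a)=\E[\mu^+1\{\min(X,Y)=a\}]$. Take expectations, use $\E\mu=0$, and exchange the colours in the last term:
\begin{equation}\label{e:quota}
\E[\mu(u+l)]\le\sum_{a>\theta}\omega(a)+\sum_{a>-\theta}\omega(a)
=2\sum_{a>|\theta|}\omega(a)+\sum_{|a|<|\theta|}\omega(a).
\end{equation}

\paragraph{Step 3: $\omega(a)\ge\omega(-a)$ for $a>0$.}
Let $p_n(a)=\Pr(X=a\mid T=n)$. For $n>0$, conditional on $T=n$, write $X=V+Z$. Here $V$ is the sum of the signals in $n$ truly Blue rounds, and $Z$ is the sum over the other rounds, which are evenly divided. The law of $Z$ is symmetric. It is also log-concave on the even integers, being an affine image of a sum of independent Bernoulli variables. So $\Pr(Z=z)$ is non-increasing in $|z|$ on the even integers. For a margin $a>0$,
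\[
p_n(a)-p_n(-a)=\sum_{v>0}\big[\Pr(V=v)-\Pr(V=-v)\big]\big[\Pr(Z=a-v)-\Pr(Z=a+v)\big]\ge0.
\]
Now put $\nu(a,b)=\E[\sgn T\cdot1\{X=a,Y=b\}]$. The margins are independent given $T$, and $p_{-n}(a)=p_n(-a)$. Therefore
\[
\nu(a,b)-\nu(-a,b)=\sum_{n>0}\Pr(T=n)\,[p_n(a)-p_n(-a)]\,[p_n(b)+p_n(-b)]\ge0.
\]
By Step 1,
\[
\omega(-a)=2\sum_{b>a}\nu(-a,b)\le2\sum_{b>a}\nu(a,b)\le\omega(a).
\]

\paragraph{Step 4: conclusion.}
By Step 3, the right side of \eqref{e:quota} is at most $2\sum_{a>0}\omega(a)+\omega(0)$. For $\MJ$ we have $u+l=H(X)+H(Y)$, so Step 1 and colour symmetry give
\[
\E[\mu(u+l)]=\tfrac12\E[\mu(\sgn X+\sgn Y)]=2\sum_{a>0}\omega(a)+\omega(0).
\]
By \eqref{e:QR}, $\MJ$ minimises $R_\infty$, and $R_\infty(\MJ)=\frac12-\E[\mu H(X)]=e$.

For strictness, consider the rule $1\{\MR=1\}$, which has weight at least $\frac12$ in the level-set decomposition of $\MR$. If $N\ge3$, there are two different cards with the smallest positive margin. At that pair, $\mu>0$ and $l=0<1=\underline c$, so \eqref{e:point} is strict. Hence $R_\infty(\MR)>e$.

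Finally, let $f$ be any monotone rule and let $s$ be a Blue partisan's best response at stake $S$. On average, the card $\one$ costs $\rho/2$ more in backlash than fair scoring. So $\E[f(\one,y)-f(s,y)]\le\rho/(2S)$, and the integrand is non-negative. The same argument applies in every seat and to Red. Thus $|R_S(f)-R_\infty(f)|\le\rho/(2S)$. \qed

\section{Full proof of Proposition~\ref{p:theft}}\label{a:theft}

Keep the notation $X,Y,\theta$ of Appendix~\ref{a:rob}. By Appendix~\ref{a:strike}, $2Q^*$ is the minimum over quotas of
\[
q(\theta)=\Pr(W=0,\ \max(X,Y)>\theta)+\Pr(W=1,\ \min(X,Y)<\theta).
\]
This function is even, and $q(N+1)=\frac12$. Let $\theta_0\in\{0,1\}$ be the smallest non-negative quota. Since $\MJ$ is the average of the strike rules with quotas $\pm\theta_0$, we have $q(\theta_0)=2Q_\infty(\MJ)$. For a margin $a>0$, exchangeability of the cards gives
\begin{align*}
q(a+1)-q(a-1)&=\Pr(W=1,\ \min(X,Y)=a)-\Pr(W=0,\ \max(X,Y)=a)\\
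&=2\,\E\big[1\{X=a\}\big(WH(Y-X)-(1-W)(1-H(Y-X))\big)\big]\\
&=\Pr(X=a)\,D(a),
\end{align*}
where $D(a)=\E[\sgn T-\sgn(X-Y)\mid X=a]$. We will prove that
\begin{equation}\label{e:cross}
D(a)<0\ \text{ and }\ 0<a<a'\quad\Longrightarrow\quad D(a')\le0.
\end{equation}
Then $q$ is first non-decreasing and afterwards non-increasing between $\theta_0$ and $N+1$. Its minimum is at an endpoint, as claimed.

\paragraph{Step 1: sample majorities.}
Let $h=\lfloor(N-1)/2\rfloor$. Take a card with $b$ Blue rounds and $r$ Red rounds, so $a=b-r$. Let $\psi_n(a)$ be the expected sign of the sum of $n$ entries sampled without replacement, with $\psi_{-1}=\psi_0=0$. Deleting a random entry from an even sample preserves a non-zero sign and breaks a tie evenly. Hence $\psi_{2m+2}=\psi_{2m+1}$ whenever $2m+2\le N$. Adding an entry to an even sample matters only at a tie, so
\[
\psi_{2m+1}(a)-\psi_{2m-1}(a)=\Delta_m(a):=\frac{a}{N-2m}\binom bm\binom rm\Big/\binom N{2m},\qquad 0\le m\le h.
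\]

\paragraph{Step 2: two mixtures.}
Given one fair card, the other differs from it independently in each round with probability $\beta=(1-\rho^2)/2$. Since $X-Y$ is twice the sum of the first card over those rounds,
\begin{equation}\label{e:v}
\E[\sgn(X-Y)\mid X=a]=\sum_{m=-1}^h v_m\psi_{2m+1}(a),
\end{equation}
where $v_m=\Pr\big(\mathrm{Bin}(N,\beta)\in\{2m+1,2m+2\}\big)$. We claim that also
\begin{equation}\label{e:w}
\E[\sgn T\mid X=a]=\sum_{m=-1}^h w_m\psi_{2m+1}(a),
\end{equation}
where, with $A_m=(2m+1)\binom{2m}{m}4^{-m}$,
\[
w_{-1}=A_h\int_\rho^1(1-z^2)^h\,dz,\qquad
w_m=\frac{A_h}{A_m}\binom hm\rho^{2m+1}(1-\rho^2)^{h-m}\quad(0\le m\le h).
\]
Differentiating a binomial tail shows that the expected sign of a sum of $2m+1$, or $2m+2$, independent signs of mean $z$ is $M_m(z)=A_m\int_0^z(1-\xi^2)^m\,d\xi$. Given a fair card, $\tau$ is obtained by flipping its entries independently with probability $\alpha$. Now average the two sides of \eqref{e:w} over cards with independent entries of mean $z$. The results are $M_h(\rho z)$ and $\sum_{m\ge0}w_mM_m(z)$. These vanish at zero and have the same derivative, by the binomial expansion of
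\[
(1-\rho^2z^2)^h=\big[(1-\rho^2)+\rho^2(1-z^2)\big]^h.
\]
The polynomials $(1+z)^b(1-z)^{N-b}$ are linearly independent, so \eqref{e:w} holds for each $a$. Taking $z=1$ shows that $\sum_{m=-1}^h w_m=1$.

\paragraph{Step 3: the ratio $v_m/w_m$ is unimodal.}
If $h=0$ there are only two terms, so suppose $N\ge3$. Put $\gamma=\beta/(1-\beta)$ and $L_m=2m+2+(N-2m-1)\gamma$. For $-1\le m\le h$, the affine sequence $L_m$ is positive and
\[
v_m=\frac1{N+1}\binom{N+1}{2m+2}\beta^{2m+1}(1-\beta)^{N-2m-1}L_m.
\]
Since $A_{m+1}/A_m=(2m+3)/(2m+2)$,
\[
\frac{w_{m+1}}{w_m}=\frac{2(h-m)}{2m+3}\cdot\frac{\rho^2}{1-\rho^2}\quad(0\le m<h),
\qquad\text{and}\qquad
\frac{w_0}{w_{-1}}\le\frac{2(h+1)\rho}{1-\rho^2}.
\]
The last bound follows from $w_{-1}\ge A_h\int_\rho^1z(1-z^2)^h\,dz$. Let $N'=N-2$ for odd $N$ and $N'=N-1$ for even $N$, so that $(N-2m-1)(N-2m-2)=2(h-m)(N'-2m)$. For $-1\le m<h$, define
\[
\kappa_m=\frac{v_{m+1}/w_{m+1}}{v_m/w_m},\qquad
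K_m=\frac{\gamma^2(1-\rho^2)}{\rho^2}\cdot\frac{N'-2m}{2m+4}\cdot\frac{L_{m+1}}{L_m}.
\]
The preceding formulas give $\kappa_m=K_m$ for $m\ge0$, and $\kappa_{-1}\ge\rho K_{-1}$. The ratio $L_{m+1}/L_m$ is non-increasing, so $K_m$ is decreasing and $K_{-1}\ge2K_0$.

If $\rho\ge\frac12$, it follows that $\kappa_{-1}\ge\kappa_0$. If $\rho<\frac12$, then $\gamma>\frac35$, and
\[
\frac{v_0}{v_{-1}}=N\gamma+\binom N2\gamma^2\ge N\gamma(1+\gamma)>\frac{24N}{25},\qquad
\frac{w_{-1}}{w_0}>\frac{3}{2(N+1)}.
\]
So $\kappa_{-1}>36N/(25(N+1))>1$. In both cases, the indices with $\kappa_m\ge1$ form an initial segment, possibly empty. This proves unimodality.

\paragraph{Step 4: a single crossing.}
We finish with a variation-diminishing argument of the kind in \citet{Karlin}. Put $d_m=\sum_{i=m}^h(w_i-v_i)$, so $d_{-1}=d_{h+1}=0$. By Step 3, the increments $d_{m+1}-d_m=v_m-w_m$ are positive on an interval, possibly empty, and non-positive elsewhere. Hence there is $m_0\in\{0,\dots,h\}$ such that $d_m\le0$ for $m<m_0$ and $d_m\ge0$ for $m>m_0$. By \eqref{e:v}, \eqref{e:w} and Step 1,
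\[
D(a)=\sum_{m=0}^h d_m\Delta_m(a).
\]
Let $0<a<a'=b'-r'$, with $b'+r'=N$. Then $\Delta_m(a')=\lambda_m\Delta_m(a)$, where $\lambda_m=0$ for $m>r'$ and otherwise
\[
\lambda_m=\frac{a'}{a}\prod_{i=0}^{m-1}\frac{(b'-i)(r'-i)}{(b-i)(r-i)}.
\]
Since $(b-i)(r-i)=(N/2-i)^2-a^2/4$, the sequence $\lambda_m$ is non-negative and non-increasing. Thus $d_m\lambda_m\le d_m\lambda_{m_0}$ for every $m$, and $D(a')\le\lambda_{m_0}D(a)$. This proves \eqref{e:cross}.

\paragraph{Step 5: the limit.}
The vector $(T,X,Y)/\sqrt N$ converges to three standard normals with pairwise correlations $\rho,\rho,\rho^2$. By \eqref{e:range}, $2Q_\infty(\MJ)$ converges to the probability that their signs are not all equal. This is half the sum of the three pairwise disagreement probabilities. By Sheppard's formula, standard normals with correlation $z$ have opposite signs with probability $\arccos(z)/\pi$, which gives \eqref{e:limit}. The limit is decreasing in $\rho$. It equals $\frac14$ exactly when $2\rho^2-1=-\rho^2$, that is, when $\alpha=\alpha_0$. \qed

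\section{Full proof of Proposition~\ref{p:stake}}\label{a:stake}

Monotonicity gives $Q_S(f)\le Q_\infty(f)$. For the lower bound we use the sprinkling device familiar from percolation. Fix $\varepsilon\in(0,1]$. To \textit{shade} a card $x$, select each round independently with probability $\varepsilon$ and award the selected rounds to Blue, giving $x^+$, or to Red, giving $x^-$. Let $Q^\varepsilon(f)$ be the theft probability when the partisan hands in their signal shaded towards their favourite.

\paragraph{Step 1: $Q_S(f)\ge Q^\varepsilon(f)-\varepsilon/S$.}
Let $s$ be a Blue partisan's best response to the signal $x$. Then $s\ge x$ entrywise, since otherwise $\max(s,x)$ would lower backlash without hurting Blue. Shading $s$ and $x$ on the same rounds gives $s^+\ge s$ and $s^+\ge x^+$. Shading raises expected backlash by at most $\varepsilon$, so optimality of $s$ implies $\E[f(s^+,y)-f(s,y)]\le\varepsilon/S$. The integrand is non-negative, and therefore
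\begin{equation}\label{e:shade}
\E\max\{f(x^+,y)-f(s,y),\,0\}\le\varepsilon/S.
\end{equation}
In particular, $\E[(1-W)f(s,y)]\ge\E[(1-W)f(x^+,y)]-\varepsilon/S$. The same argument applies in every seat and to Red.

\paragraph{Step 2: comparing profiles.}
The quantity $Q^\varepsilon$ is affine in $f$ and invariant under permutations of judges and rounds. To bound it, we may therefore assume that $f$ is symmetric.

In a profile $s$ of $J$ cards, each round has a score vector in $\{-1,1\}^J$. For an upward-closed set $U\subseteq\{-1,1\}^J$, let $n_s(U)$ count the rounds whose vector lies in $U$. We claim that
\begin{equation}\label{e:hall}
n_{s'}(U)\le n_s(U)\ \text{ for all upward-closed }U\quad\Longrightarrow\quad f(s')\le f(s).
\end{equation}
Join each round of $s'$ to the rounds of $s$ whose vectors dominate it. A set of rounds of $s'$, whose vectors have upward closure $U$, has at most $n_{s'}(U)$ members and exactly $n_s(U)$ neighbours. Hall's marriage theorem gives a perfect matching. Symmetry and monotonicity of $f$ then give \eqref{e:hall}.

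Let $\pi$ be the law of a round's vector under fair scoring. Every vector has probability at least $\alpha^J$. Let $\pi^+$ be the law when judge 1 alone shades towards Blue, and $\pi^-$ the law when judge 2 alone shades towards Red. For upward-closed $U$ we have $\pi^+(U)\ge\pi(U)\ge\pi^-(U)$. The first gap is at least $\varepsilon\alpha^J$ if membership of $U$ depends on coordinate 1. The second is at least $\varepsilon\alpha^J$ if it depends on coordinate 2.

Call a profile \textit{plus-typical} if $|n_s(U)/N-\pi^+(U)|\le\varepsilon\alpha^J/2$ for every upward-closed $U$. Define \textit{minus-typical} in the same way from $\pi^-$. By Hoeffding's inequality, a profile drawn from either law fails to be typical for that law with probability at most
\[
\eta=2^{2^J+1}\exp(-N\varepsilon^2\alpha^{2J}/2).
\]

\paragraph{Step 3: extracting a strike rule.}
For a profile $z$ of $J-2$ cards, define
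\[
c(z)=\max\{f(s'):\ s'\text{ is minus-typical and }(s'_3,\dots,s'_J)\le z\},
\]
with an empty maximum equal to zero. This rule is monotone and symmetric. By definition, a minus-typical profile $s'$ ending in $z$ has $f(s')\le c(z)$.

A plus-typical profile $s$ ending in $z$ has $f(s)\ge c(z)$. To see this, take any $s'$ in the definition of $c(z)$. If $U$ depends on coordinate 1 or 2, typicality gives $n_{s'}(U)\le n_s(U)$. For the other sets $U$, the same inequality follows from $(s'_3,\dots,s'_J)\le z$. So \eqref{e:hall} applies.

For each fair judge $i$, apply these facts to the profiles $(x^+,y_i,y_{-i})$ and $(y_i,x^-,y_{-i})$. By a union bound, each of the inequalities $f(x^+,y)\ge\overline c(y)$ and $f(x^-,y)\le\underline c(y)$ fails with probability at most $J\eta$. Hence
\[
Q^\varepsilon(f)\ge Q_\infty(F_c)-J\eta\ge Q^*-J\eta.
\]
Choose $\varepsilon=\alpha^{-J}\sqrt{\log N/N}$, so that $\eta=2^{2^J+1}/\sqrt N$, and combine with Step 1. If this choice exceeds one, the asserted bound is trivial for $C\ge\alpha^{-J}$.

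\paragraph{Step 4: majority rounds.}
For fixed $\varepsilon$, shading makes Blue win each round independently with probability at least $\frac12+\varepsilon\alpha^J$. So $\E\,\MR(x^+,y)\to1$. By \eqref{e:shade}, Blue's chance of winning under a best response has lower limit at least $1-\varepsilon/S$. Let $\varepsilon\to0$. Red is treated in the same way. The favourite is undeserving with probability $\frac12$, so $Q_S(\MR)\to\frac12$. \qed

\section{Full proof of Proposition~\ref{p:five}}\label{a:five}

By Proposition~\ref{p:stake}, it suffices to prove the claims about $\SR$ and the infimum for $S=\infty$. Number the fair judges $1,\dots,2k$. Let $g_{t,j}$ be the majority score in round $t$ among the fair judges other than $j$, and let $g_{t,0}=\tau_t$. For $0\le j\le 2k$, put
\[
G_j=\frac1{\sqrt N}\sum_t g_{t,j},\qquad \xi_{t,j}=g_{t,j}-\tau_t,\qquad V_j=G_j-G_0.
\]
All have mean zero. For $j\ge1$, let
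\[
p=\Pr(g_{t,j}\ne\tau_t)=\binom{2k-1}{k}\alpha^k(1+O(\alpha)).
\]
For distinct $j,j'\ge1$, the majorities $g_{t,j}$ and $g_{t,j'}$ differ exactly when judges $j$ and $j'$ disagree and the other $2k-2$ are tied. This has probability $2\binom{2k-2}{k-1}\alpha^k(1-\alpha)^k$. Therefore
\begin{equation}\label{e:cov}
\E\xi_{t,j}^2=4p,\qquad \E[\tau_t\xi_{t,j}]=-2p,\qquad
\E(\xi_{t,j}-\xi_{t,j'})^2=4p\,\frac{2k}{2k-1}\,(1+O(\alpha)).
\end{equation}

\paragraph{Step 1: the value of $\SR$.}
By \eqref{e:range} and the central limit theorem, $2Q_\infty(\SR)$ converges as $N\to\infty$ to
\[
\Pr\Big(-\max_{0\le j\le2k}V_j<G_0<-\min_{0\le j\le2k}V_j\Big),
\]
evaluated at the limiting Gaussian vector. By \eqref{e:cov}, as $\alpha\to0$ the covariance of $(V_1,\dots,V_{2k})/(2\sqrt p)$ tends to that of $\zeta$, which is non-singular. Its covariance with $G_0$ tends to zero. So the conditional density of $G_0$ is uniformly bounded and tends to the standard normal density. By dominated convergence, the displayed probability is
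\[
(1+o(1))\,\frac{2\sqrt p}{\sqrt{2\pi}}\ \E\big[\max\{0,\zeta_1,\dots,\zeta_{2k}\}-\min\{0,\zeta_1,\dots,\zeta_{2k}\}\big].
\]
Hence $\lim_N Q_\infty(\SR)=(1+o(1))\Lambda_J\alpha^{k/2}$.

\paragraph{Step 2: a linear lower bound.}
For a vector $v=(v_0,\dots,v_{2k})$, let $\phi_i(v)$ be the indicator that $i$ is the largest coordinate, minus the indicator that it is the smallest, with ties broken by index. Note that $\phi_i(G)=\phi_i(V)$.

Let $F_c$ attain $Q^*$, with $c_i$ as in \eqref{e:range}. The corresponding quantities for $\SR$ are $c_0^*=W$ and $c_i^*=H(G_i)$ for $i\ge1$. We always have
\[
\max_i c_i-\min_i c_i\ge\sum_{i=0}^{2k}\phi_i(V)\,c_i.
\]
For $c^*$ this is an equality when $T\ne0$, because $H$ is non-decreasing. Put $\Phi_i=\E[\phi_i(V)\mid y_{-i}]$. Since $c_i$ and $c_i^*$ depend only on $y_{-i}$ for $i\ge1$,
\[
2Q^*\ge2Q_\infty(\SR)-2\Pr(T=0)-\sum_{i=1}^{2k}\E\big[|c_i-c_i^*|\,|\Phi_i|\big].
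\]
By \eqref{e:range} and optimality of $F_c$, we have $\E|c_i-c_i^*|\le\E|c_i-W|+\E|c_i^*-W|\le4Q_\infty(\SR)$. So for every $\delta>0$,
\begin{equation}\label{e:lin}
2Q^*\ge(2-8k\delta)\,Q_\infty(\SR)-2\Pr(T=0)-\sum_{i=1}^{2k}\Pr(|\Phi_i|>\delta).
\end{equation}

\paragraph{Step 3: $\Phi_i$ is small.}
Fix $i\ge1$. Given $y_{-i}$, the majority $g_{t,i}$ is wrong with probability at most $\alpha$, since it leads by at least one vote. For any other $j\ge1$, if $g_{t,j}$ is wrong, then either judge $i$ is wrong in round $t$ or $g_{t,i}$ is wrong. Judge $i$'s errors are independent of $y_{-i}$. Thus $\Pr(g_{t,j}\ne\tau_t\mid y_{-i})\le2\alpha$ for all $j\ge1$. This conditional probability has mean $p$, so
\begin{equation}\label{e:bias}
\E\big[(\E[\xi_{t,j}\mid y_{-i}])^2\big]\le8\alpha p.
\end{equation}

Write $V=B+Z$, where $B=\E[V\mid y_{-i}]$. Each $B_j$ is a normalised sum of independent, identically distributed, centred terms. By \eqref{e:bias} and the central limit theorem,
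\begin{equation}\label{e:tail}
\limsup_{N\to\infty}\Pr\Big(\max_j|B_j|>\alpha^{1/4}\sqrt p\Big)\le4k\exp\Big(-\frac1{16\sqrt\alpha}\Big).
\end{equation}

Given $y_{-i}$, the vectors $\xi_t$ are independent and bounded. The average of their conditional covariances converges almost surely, by the strong law of large numbers. By Lindeberg's theorem, the conditional law of $Z$ therefore converges almost surely to a fixed centred Gaussian law. By \eqref{e:cov} and \eqref{e:bias}, each difference of two distinct coordinates has limiting variance at least $(4-O(\alpha))p-32\alpha p$. This exceeds $p$ for small $\alpha$.

The function $\phi_i$ is odd and continuous away from ties, so $\E[\phi_i(Z)\mid y_{-i}]\to0$. Outside the event in \eqref{e:tail}, $V$ and $Z$ have the same ordering unless $|Z_j-Z_{j'}|\le2\alpha^{1/4}\sqrt p$ for some $j\ne j'$. By the variance bound, the limiting conditional probability of this is $O(\alpha^{1/4})$. Hence there is a constant $C_k$, depending only on $k$, such that for small $\alpha$,
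\[
\limsup_{N\to\infty}\Pr\big(|\Phi_i|>C_k\alpha^{1/4}\big)\le4k\exp\Big(-\frac1{16\sqrt\alpha}\Big)=o(\alpha^{k/2}).
\]
Take $\delta=C_k\alpha^{1/4}$ in \eqref{e:lin}, and note that $\Pr(T=0)\to0$. With Step 1, this gives $\liminf_N Q^*\ge(1-o(1))\Lambda_J\alpha^{k/2}$. The matching upper bound follows from $Q^*\le Q_\infty(\SR)$.

\paragraph{Step 4: majority judges.}
If all fair cards name the undeserving boxer, that boxer wins under $\MJ$ whatever the partisan does, and is the favourite with probability $\frac12$. As $N\to\infty$, the normalised fair margins converge to $\rho G_0+\sqrt{1-\rho^2}\,\eta_j$, where $G_0$ and the $\eta_j$ are independent standard normals. All these margins have the wrong sign when $0<G_0<\sqrt{1-\rho^2}$ and every $\eta_j<-1$. Since $1-\rho^2=4\alpha(1-\alpha)$, this event has probability at least a positive constant times $\sqrt\alpha$. \qed

\end{document}
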